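\documentclass[oneside, reqno, 11pt, a4paper]{amsart}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath, amssymb, enumitem}
\usepackage[colorlinks=true, linkcolor=black, citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\Fh}{\mathcal{F}_h}
\newcommand{\Ft}{\mathcal{F}_t}
\newcommand{\Tc}{\mathcal{T}_H}
\newcommand{\Fc}{\mathcal{F}_H}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Eh}{\mathcal{E}_h}
\newcommand{\Qh}{\mathcal{Q}_h}
\newcommand{\Bh}{\widehat{\mathcal{B}}_h}
\newcommand{\ul}[1]{\underline{#1}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\Uc}{\widehat{\ul{U}}_h}
\newcommand{\Ut}{\widetilde{\ul{U}}_h}
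\newcommand{\Ud}{\ul{U}_h}
\newcommand{\Ub}{\ul{U}_{h,0}}
\DeclareMathOperator{\dist}{dist}

\title[A short proof of the BDDC bound for polytopal hybrid methods]{A short proof of the BDDC condition number bound for polytopal hybrid discretisation methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Badia, Droniou, Manyer and Tushar showed that Balancing Domain Decomposition by Constraints (BDDC), applied to hybrid discretisations on polytopal meshes, has a condition number of order $(1+\ln(H/h))^2$. We give a short proof of this bound that needs no discrete trace theory and no fractional norm. It multiplies an $H^1$ function by an explicit cut-off, and estimates the product by one integration by parts. We assume a regular quasi-uniform mesh, an energy equivalent to the discrete $H^1$-seminorm, face averages among the constraints, and uniformly Lipschitz subdomains. Each coarse face must be comparable in size to its subdomains, and its boundary must have measure $O(r^{d-2})$ in balls of radius $r$. This is the local form in which the original proof uses its perimeter assumption; we show that, in three dimensions, the underlying truncation estimate fails if only the total perimeter is bounded. Our constant depends on the polynomial degree only through the equivalence of the energy with the seminorm.
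\end{abstract}

\maketitle

\section{Introduction}

Hybrid methods approximate an elliptic problem with independent polynomials on the cells and on the faces of a mesh, which allows the cells to be general polytopes. Examples are the Hybridizable Discontinuous Galerkin (HDG) method \cite{CGL} and the Hybrid High-Order (HHO) method \cite{DD}. Their use on large problems calls for scalable solvers, and the Balancing Domain Decomposition by Constraints (BDDC) preconditioner \cite{Dohrmann} is a natural choice. Its condition number is expected to grow like $(1+\ln(H/h))^2$, where $H$ is the size of the subdomains and $h$ that of the cells.

Bounds of this type rest on one estimate. The values of a discrete function on a coarse face must be extended by zero to the rest of the boundary of a subdomain, and lifted to its interior, with only a logarithmic loss of energy. This is classical for conforming finite elements \cite{DSW,TW}, and is known for conforming virtual elements \cite{BPP}. Non-conforming methods on standard meshes have been reduced to the conforming case by interpolation \cite{CMW,TuWang}. For hybrid methods on polytopal meshes the bound is due to Badia, Droniou, Manyer and Tushar \cite{BDMT}, and we know of no other proof. Their argument combines the trace and lifting theorems of \cite{BDT} for a discrete $H^{1/2}$-seminorm with a truncation estimate in that seminorm. These three results are obtained by counting cells and faces in layers, in cones and along segments.

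Here we prove the bound (Theorem \ref{thm:bddc}) without any of these results. As in \cite{BDMT}, the mesh is regular and quasi-uniform, the energy is equivalent to the discrete $H^1$-seminorm, the constraints include the face averages, and the subdomains are Lipschitz. The coarse faces need not be flat, but they must not be small and their perimeter must be controlled. We state this control in every ball, because the proof in \cite{BDMT} uses it in that form and cannot do without it (Remarks \ref{rem:comparison} and \ref{rem:example}). Our proof has three steps.
\begin{enumerate}
\item The data on a coarse face $F$ are approximated by a function $u\in H^1(\R^d)$. This function is defined on both sides of $F$, so passing to the neighbouring subdomain costs nothing.
\item Averaging the indicator function of $F$ gives a cut-off $\theta$ whose energy in a ball of radius $r$ is $O(r^{d-2}(1+\ln(H/h)))$. The lifting is a discrete version of the product $\theta u$.
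\item The Newtonian potential of the energy density of $\theta$ is therefore $O((1+\ln(H/h))^2)$. An integration by parts turns this into the required bound on $\theta u$.
\end{enumerate}

The devices in these steps are not new; our contribution is to combine them in this setting. Comparison with a conforming function is the idea of \cite{CMW}. We implement it by a nodal construction of Oswald type \cite{KP}, on the simplicial submesh that is part of the definition of a regular polytopal mesh. Face cut-offs with logarithmic energy appear in \cite{DSW} and \cite[Section 4.6]{TW}. The replacement of trace spaces by an $H^1$ extension is used for irregular planar subdomains by Klawonn, Rheinbach and Widlund \cite{KRW}, whose approach is the closest to ours. The formula for $\theta$ follows Gagliardo's lifting \cite{Gagliardo}. The third step is the Jacobi--Picone argument of division by a positive supersolution, and it yields a logarithmic endpoint version of the Fefferman--Phong inequality \cite{Fefferman}. The algebraic part of the analysis is that of \cite{MDT,MS}.

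Section \ref{sec:prelim} fixes the notation and states the classical inequalities that we use. Section \ref{sec:truncation} contains the face estimate, and Section \ref{sec:bddc} deduces the condition number bound. Section \ref{sec:applications} describes the methods to which the bound applies.

\subsection{Preliminaries}\label{sec:prelim}

Let $(\Th,\Fh)$ be a polytopal mesh \cite[Definition 1.4]{DD} of a bounded connected polytopal domain $\Omega\subset\R^d$, $d\ge2$. A cell $t\in\Th$ has diameter $h_t$ and set of faces $\Ft$, and $h\doteq\max_t h_t$. We write $|X|_n$ for the $n$-dimensional measure of $X$, $\|\cdot\|_X$ for the $L^2(X)$-norm, $\ol{u}_X$ for the mean of $u$ over $X$, and $B(x,r)$ for an open ball in $\R^d$.

\begin{assumption}[Mesh regularity]\label{ass:mesh}
The mesh is regular in the sense of \cite[Definition 1.9]{DD} and quasi-uniform. Thus its cells and faces are subdivided by a conforming simplicial submesh, whose simplices have inradius at least $\varrho h$ for a fixed $\varrho>0$.
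\end{assumption}

A \emph{subdomain} $T$ is a connected set which is the interior of a union of closed cells. We denote the set of these cells by $\Th(T)$, the set of their faces by $\Fh(T)$, and the diameter of $T$ by $H_T$. The next assumption is a quantitative form of the uniform cone condition used in \cite{BDMT}; see \cite[Theorem 1.2.2.2]{Grisvard} for the equivalence.

\begin{assumption}[Lipschitz subdomains]\label{ass:lip}
There is $\lambda\ge1$ such that, for each subdomain $T$ considered and each $x\in\partial T$, the set $T$ coincides in $B(x,H_T/\lambda)$ with the epigraph of a $\lambda$-Lipschitz function, in suitable orthonormal coordinates.
\end{assumption}

Both assumptions are in force throughout. The notation $a\lesssim b$ stands for $a\le Cb$, where $C$ depends only on $d$, $\varrho$, $\lambda$ and the constants in Assumptions \ref{ass:face} and \ref{ass:energy} below. We write $a\simeq b$ if $a\lesssim b\lesssim a$. By Assumption \ref{ass:mesh}, each cell touches $\lesssim1$ other cells, and
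\[
h_t\simeq h,\qquad |t|_d\simeq h^d,\qquad |f|_{d-1}\simeq|\partial t|_{d-1}\simeq h^{d-1}\qquad\forall t\in\Th,\ \forall f\in\Ft.
\]

For $k\ge0$, the hybrid space on a subdomain $T$ is
\[
\Uc(T)\doteq\prod_{t\in\Th(T)}\mathbb{P}_k(t)\times\prod_{f\in\Fh(T)}\mathbb{P}_k(f).
\]
The discrete $H^1$-seminorm of $\ul{v}=((v_t)_t,(v_f)_f)\in\Uc(T)$ is given by
\[
|\ul{v}|_{1,h,T}^2\doteq\sum_{t\in\Th(T)}|\ul{v}|_{1,t}^2,\qquad
|\ul{v}|_{1,t}^2\doteq\|\nabla v_t\|_t^2+h_t^{-1}\sum_{f\in\Ft}\|v_f-v_t\|_f^2.
\]
The trace $\gamma\ul{v}$ is the function on $\partial T$ equal to $v_f$ on each face $f\subset\partial T$. We write $\ol{v}_t$ for the mean of $v_t$ over $t$, and $\ol{v}_F$ for the mean of $\gamma\ul{v}$ over $F\subset\partial T$.

We use three classical inequalities, none of which involves a discrete space.

\smallskip
\noindent\emph{Poincar\'e and trace inequalities.} If $X$ is a cell or a subdomain, of diameter $\ell$, then
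\begin{equation}\label{eq:poincare}
\ell^{-2}\|u-\ol{u}_X\|_X^2+\ell^{-1}\|u-\ol{u}_X\|_{\partial X}^2\lesssim\|\nabla u\|_X^2\qquad\forall u\in H^1(X).
\end{equation}
See \cite[Theorem 1.45]{DD} for cells, and \cite{BC} and \cite[Theorem 1.5.1.10]{Grisvard} for subdomains.

\smallskip
\noindent\emph{Extension.} If $T$ is a subdomain, each $u\in H^1(T)$ has an extension $Eu\in H^1(\R^d)$ that vanishes at distance greater than $H_T/2$ from $T$ and satisfies
\begin{equation}\label{eq:extension}
\|\nabla Eu\|_{\R^d}\lesssim\|\nabla u\|_T+H_T^{-1}\|u\|_T.
\end{equation}
This is \cite[Chapter VI, Theorem 5]{Stein}, after scaling and multiplication by a smooth cut-off.

\smallskip
\noindent\emph{Relative isoperimetric inequality.} If $D\subset\R^{d-1}$ is an open ball of radius $r$ and $A\subset\R^{d-1}$ is a finite union of polytopes, then \cite[Section 5.6]{EG}
\begin{equation}\label{eq:isoperimetric}
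\min\{|D\cap A|_{d-1},|D\setminus A|_{d-1}\}\lesssim r\,|D\cap\partial A|_{d-2}.
\end{equation}

\section{Truncation estimate in the energy seminorm}\label{sec:truncation}

We consider a subdomain $T$ and a part $F$ of its boundary. The boundary of $F$ relative to $\partial T$ is denoted by $\partial F$.

\begin{assumption}[Regularity of the pair $(T,F)$]\label{ass:face}
The set $F\subset\partial T$ is a union of closed mesh faces. There is $C_\Gamma>0$ such that $|F|_{d-1}\ge C_\Gamma^{-1}H_T^{d-1}$ and
\begin{equation}\label{eq:perimeter}
|\partial F\cap B(x,r)|_{d-2}\le C_\Gamma\,r^{d-2}\qquad\forall x\in\R^d,\ \forall r\ge h.
\end{equation}
\end{assumption}

In the following theorem, $S$ can be $T$ itself or a neighbour of $T$.

\begin{theorem}[Lifting of a truncated trace]\label{thm:face}
Let $(S,F)$ and $(T,F)$ satisfy Assumption \ref{ass:face}, and let $H\ge\max\{h,H_S,H_T\}$. For each $\ul{v}\in\Uc(S)$ there is $\ul{w}\in\Uc(T)$ such that
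\[
\gamma\ul{w}=\gamma\ul{v}-\ol{v}_F\ \text{ on }F,\qquad
\gamma\ul{w}=0\ \text{ on }\partial T\setminus F,\qquad
|\ul{w}|_{1,h,T}\lesssim\Big(1+\ln\frac Hh\Big)|\ul{v}|_{1,h,S}.
\]
The hidden constant depends only on $d$, $\varrho$, $\lambda$ and $C_\Gamma$. In particular, it is independent of $k$.
\end{theorem}

The next two remarks compare our hypotheses with those of \cite{BDMT}. They are not used in the proofs.

\begin{remark}[The perimeter condition]\label{rem:comparison}
In \cite[Assumption 2.1]{BDMT}, condition \eqref{eq:perimeter} is stated for the whole of $\partial F$ only, as $|\partial F|_{d-2}\le C_\Gamma H_T^{d-2}$. The local form excludes no case covered by the analysis of BDDC given there, for the following reasons.
\begin{enumerate}[label=(\alph*)]
\item If $d=2$, both conditions say that $\partial F$ has at most $C_\Gamma$ points.
\item The proof of \cite[Lemma 2.7]{BDMT} uses that a band of width $h$ along $\partial F$ meets a disc of radius $r\gtrsim h$ in a set of measure $\lesssim hr^{d-2}$. For the band of faces touching $\partial F$ this implies \eqref{eq:perimeter}, because $|\partial f|_{d-2}\lesssim h^{-1}|f|_{d-1}$ for every face $f$.
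\item The constant in \cite{BDMT} depends on the polytopes $T$, through the trace and lifting theorems. If such a dependence is allowed, then \eqref{eq:perimeter} holds automatically for a coarse face $F=\partial T\cap\partial T'$. Indeed, near a point of $F$ that lies on no $(d-2)$-dimensional edge of $T$ or $T'$, these two polytopes are complementary half-spaces. Hence $\partial F$ lies in the union of their edges, and \eqref{eq:perimeter} holds with a constant proportional to the number of edges.
\end{enumerate}
Condition \eqref{eq:perimeter} also admits jagged faces, whose number of edges grows as $h\to0$.
\end{remark}

\begin{remark}[The total perimeter does not control truncation if $d=3$]\label{rem:example}
Mesh $S=T=(0,1)^3$ by cubes of side $n^{-2}$, with $n\ge8$ even. On the side $x_3=0$, let $F$ consist of the half $x_1\ge1/2$ and of the black squares of the $n\times n$ checkerboard that covers $[0,1/n]^2$. Then $|F|_2\ge1/2$ and $|\partial F|_1\le5$. Let $\ul{v}$ collect the cell and face means of $\min\{1,(3-n|x|)_+\}$, where $a_+\doteq\max\{a,0\}$. By \eqref{eq:poincare} we have $|\ul{v}|_{1,h,T}^2\lesssim1/n$, and $0\le\ol{v}_F\le n^{-2}$.

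The truncation of $\gamma\ul{v}-\ol{v}_F$ to $F$ jumps by at least $1/2$ between $\simeq n^2$ pairs of adjacent squares. For each pair, the two cells above it contribute $\gtrsim n^{-2}$ to $|\ul{w}|_{1,h,T}^2$. Every lifting therefore satisfies $|\ul{w}|_{1,h,T}\gtrsim1\gtrsim h^{-1/4}|\ul{v}|_{1,h,T}$. Each pair also contributes $\gtrsim n^{-2}$ to the squared discrete $H^{1/2}$-seminorm of \cite{BDMT}. So \cite[Theorem 2.2]{BDMT}, like Theorem \ref{thm:face}, requires a local condition. We make no claim about three-dimensional families of partitions for which only the total perimeter is bounded.
\end{remark}

\subsection{Notations}\label{sec:notations}

Set $L\doteq1+\ln(H/h)$, and let $B$ be a ball of radius $2H$ centred at a point of $F$. Split $\partial T$ into $F_1\doteq F$ and $F_0\doteq\partial T\setminus F$. For $x$ in the closure of $T$ and $i\in\{0,1\}$, define
\begin{equation}\label{eq:theta}
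s(x)\doteq h+\dist(x,\partial T),\qquad
P_i(x)\doteq\int_{F_i}\big(2s(x)-|x-y|\big)_+\,dy,\qquad
\theta\doteq\frac{P_1}{P_0+P_1}.
\end{equation}
Thus $\theta(x)\in[0,1]$ is a weighted proportion of the boundary near $x$ that belongs to $F$.

Choose a point $x_Z$ in each cell or face $Z$ of $T$. Set $\theta_f\doteq1$ for the faces $f\subset F$, $\theta_f\doteq0$ for the other faces on $\partial T$, and $\theta_Z\doteq\theta(x_Z)$ for all cells and all remaining faces. The energy density of this discrete cut-off is the function
\begin{equation}\label{eq:V}
V\doteq h^{-2}\max_{f\in\Ft}|\theta_f-\theta_t|^2\ \text{ on each }t\in\Th(T),\qquad V\doteq0\ \text{ outside }T.
\end{equation}
Note that $0\le V\le h^{-2}$.

\subsection{Proof of Theorem \ref{thm:face}}

The theorem follows from two propositions, which are proved below.

\begin{proposition}[Conforming approximation of the data]\label{prop:conforming}
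For each $\ul{v}\in\Uc(S)$ there is $u\in H^1_0(B)$ such that
\[
\|\nabla u\|_B^2+h^{-1}\|\gamma\ul{v}-\ol{v}_F-u\|_F^2\lesssim|\ul{v}|_{1,h,S}^2.
\]
\end{proposition}

\begin{proposition}[Weighted estimate]\label{prop:weighted}
For each $u\in H^1_0(B)$, we have $\int_BVu^2\lesssim L^2\|\nabla u\|_B^2$.
\end{proposition}

Take $u$ from Proposition \ref{prop:conforming}. Let $g_f\doteq v_f-\ol{v}_F$ if $f\subset F$, and $g_f\doteq\ol{u}_f$ for the other faces in $\Fh(T)$. Define
\[
w_t\doteq\theta_t\,\ol{u}_t,\qquad w_f\doteq\theta_f\,g_f.
\]
Then $\ul{w}$ has the required trace, $\nabla w_t=0$, and
\[
w_f-w_t=\theta_f(g_f-\ol{u}_t)+(\theta_f-\theta_t)\,\ol{u}_t\qquad\forall f\in\Ft.
\]
For the first term, $\|g_f-\ol{u}_t\|_f$ is at most $\|u-\ol{u}_t\|_f$ if $f\not\subset F$, and at most $\|u-\ol{u}_t\|_f+\|g_f-u\|_f$ if $f\subset F$. For the second term,
\[
h^{-1}\sum_{f\in\Ft}\|(\theta_f-\theta_t)\,\ol{u}_t\|_f^2\lesssim V|_t\;|t|_d\,\ol{u}_t^2\le\int_tVu^2.
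\]
Summing over the cells, and using \eqref{eq:poincare} on each of them, we obtain
\[
|\ul{w}|_{1,h,T}^2\lesssim\|\nabla u\|_T^2+h^{-1}\|\gamma\ul{v}-\ol{v}_F-u\|_F^2+\int_TVu^2.
\]
By the two propositions, the right-hand side is $\lesssim L^2|\ul{v}|_{1,h,S}^2$. \qed

\begin{proof}[Proof of Proposition \ref{prop:conforming}]
Applying \eqref{eq:poincare} to $v_t$ gives
\begin{equation}\label{eq:local}
h^{-1}\sum_{f\in\Ft}\|v_f-\ol{v}_t\|_f^2\lesssim|\ul{v}|_{1,t}^2\qquad\forall t\in\Th(S).
\end{equation}
Hence $h^{d-2}|\ol{v}_t-\ol{v}_{t'}|^2\lesssim|\ul{v}|_{1,t}^2+|\ul{v}|_{1,t'}^2$ whenever $t,t'\in\Th(S)$ share a face.

Let $c$ be the continuous piecewise affine function on the simplicial submesh of $S$ whose value at each vertex $z$ is $\ol{v}_{t(z)}$, where $t(z)$ is any cell of $S$ touching $z$. Since $S$ is Lipschitz, $z$ has arbitrarily small neighbourhoods whose intersection with $S$ is connected. This intersection stays connected when the $(d-2)$-dimensional skeleton of the submesh is removed. Any two of the $\lesssim1$ cells of $S$ touching $z$ are therefore linked by a chain of such cells, in which consecutive cells share a face. It follows that, for $t\in\Th(S)$,
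\[
\|\nabla c\|_t^2+h^{-1}\|c-\ol{v}_t\|_{\partial t}^2\lesssim h^{d-2}\max_z|c(z)-\ol{v}_t|^2\lesssim\sum_{t'}|\ul{v}|_{1,t'}^2,
\]
where $z$ runs over the vertices of the simplices in $t$, and $t'$ over the cells of $S$ touching $t$ (including $t$). Summing over $t$ and using \eqref{eq:local}, we get
\begin{equation}\label{eq:companion}
\|\nabla c\|_S^2+h^{-1}\|\gamma\ul{v}-c\|_F^2\lesssim|\ul{v}|_{1,h,S}^2.
\end{equation}

Set $u\doteq E(c-\ol{c}_F)\in H^1_0(B)$. By \eqref{eq:poincare} and $|F|_{d-1}\gtrsim H_S^{d-1}$,
\[
\|c-\ol{c}_F\|_S\le\|c-\ol{c}_S\|_S+\Big(\frac{|S|_d}{|F|_{d-1}}\Big)^{1/2}\|c-\ol{c}_S\|_F\lesssim H_S\|\nabla c\|_S,
\]
so \eqref{eq:extension} yields $\|\nabla u\|_B\lesssim\|\nabla c\|_S$. On $F$, the function $\gamma\ul{v}-\ol{v}_F-u$ equals $\gamma\ul{v}-c$ minus its mean, so its norm is at most $\|\gamma\ul{v}-c\|_F$. We conclude with \eqref{eq:companion}.
\end{proof}

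For Proposition \ref{prop:weighted} we need to bound the integral of $V$ over balls. We first transfer \eqref{eq:isoperimetric} to $\partial T$.

\begin{lemma}[Measures on the boundary]\label{lem:boundary}
Let $z\in\R^d$, $r>0$ and $p_i\doteq|F_i\cap B(z,r)|_{d-1}$. Then:
\begin{enumerate}[label=(\roman*)]
\item $p_0+p_1\lesssim r^{d-1}$, and $p_0+p_1\gtrsim\min\{r,H_T\}^{d-1}$ if $z\in\partial T$;
\item $\min\{p_0,p_1\}\lesssim r\,|\partial F\cap B(z,5\lambda r)|_{d-2}+r^{d+1}H_T^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume that $B(z,r)$ contains a point $x\in\partial T$. Suppose first that $r\le r_0\doteq H_T/(4\lambda^2)$. In the coordinates of Assumption \ref{ass:lip} at $x$, let $D\subset\R^{d-1}$ be the ball of radius $2r$ centred at the projection of $x$, and let $G$ be the graph over $D$. Then
\[
\partial T\cap B(z,r)\subset G\subset\partial T\cap B(z,5\lambda r),
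\]
and the projection $G\to D$ is bi-Lipschitz with constants $\lesssim1$. This gives (i). It also gives (ii), by \eqref{eq:isoperimetric} applied to the projection of $F\cap G$. If $r>r_0$, then (i) follows from the case $r=r_0$, since $\partial T$ is covered by $\lesssim1$ balls of radius $r_0$, and (ii) follows from (i).
\end{proof}

\begin{lemma}[Local energy of the cut-off]\label{lem:energy}
For all $x\in\R^d$ and $r\ge h$, we have $\int_{B(x,r)}V\lesssim L\,r^{d-2}$.
\end{lemma}

\begin{proof}
\emph{Pointwise bound.} Fix a point $z$ in a cell $t\in\Th(T)$, and write
\[
s\doteq s(z),\qquad p_i\doteq|F_i\cap B(z,5s)|_{d-1},\qquad m\doteq\frac{p_0\,p_1}{s^{2d-2}}.
\]
Let $\xi,\xi'$ lie in the closure of $t$. Since $|s(\xi)-s|\le h$, we have $s/2\le s(\xi)\le2s$ and $B(\xi,2s(\xi))\subset B(z,5s)$. The integrand that defines $P_i(\xi)$ is at most $4s$, and it is $3$-Lipschitz in $\xi$. It is at least $s(\xi)/2$ when $y$ is within $s(\xi)/2$ of a point of $\partial T$ closest to $\xi$. Using Lemma \ref{lem:boundary}(i) and $s\lesssim H_T$, we infer that
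\[
P_i(\xi)\le4s\,p_i,\qquad|P_i(\xi)-P_i(\xi')|\le3h\,p_i,\qquad P_0(\xi)+P_1(\xi)\gtrsim s^d.
\]
Writing $P_i$ and $P_i'$ for the values at $\xi$ and $\xi'$, we obtain
\[
|\theta(\xi)-\theta(\xi')|=\frac{|(P_1-P_1')P_0'-P_1'(P_0-P_0')|}{(P_0+P_1)(P_0'+P_1')}\lesssim\frac{hs\,p_0p_1}{s^{2d}}=\frac hs\,m.
\]
Suppose that $f\in\Ft$ lies on $\partial T$, and let $i\doteq\theta_f\in\{0,1\}$. Then $s\le2h$ and $p_i\ge|f|_{d-1}\gtrsim s^{d-1}$, so
\[
|\theta_f-\theta(x_f)|=\frac{P_{1-i}(x_f)}{P_0(x_f)+P_1(x_f)}\lesssim\frac{p_{1-i}}{s^{d-1}}\lesssim\frac hs\,m.
\]
These two estimates show that $V(z)\lesssim m^2/s^2$. By Lemma \ref{lem:boundary}(i), $m\lesssim s^{1-d}\min\{p_0,p_1\}\lesssim1$, so $m^2\lesssim m\lesssim1$. Lemma \ref{lem:boundary}(ii) then gives the second of the two bounds
\begin{equation}\label{eq:pointwise}
V(z)\lesssim\frac1{s(z)^2},\qquad
V(z)\lesssim\frac{|\partial F\cap B(z,25\lambda s(z))|_{d-2}}{s(z)^d}+\frac1{H_T^2}.
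\end{equation}

\emph{Integration.} By the first bound, the points of $T\cap B(x,r)$ where $s(z)>r$ contribute $\lesssim r^{d-2}$ to the integral. At the other points we use the second bound. Its last term contributes $\lesssim H_T^{-2}\min\{r,H_T\}^d\le r^{d-2}$. If $z$ is one of these points and $y\in B(z,25\lambda s(z))$, then $y\in B(x,26\lambda r)$ and $h+|z-y|\lesssim s(z)$. By Fubini's theorem and \eqref{eq:perimeter}, the remaining term therefore contributes
\[
\lesssim\int_{\partial F\cap B(x,26\lambda r)}\bigg(\int_{B(y,H)}\frac{dz}{(h+|z-y|)^d}\bigg)dy\lesssim L\,r^{d-2},
\]
where the outer integral is taken for the $(d-2)$-dimensional measure.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weighted}]
Let $\omega$ be the measure of the unit sphere in $\R^d$. For $x\in B$, set
\[
\phi(x)\doteq1+\frac1\omega\int_BV(y)\int_{|x-y|}^{4H}\frac{dr}{r^{d-1}}\,dy
=1+\frac1\omega\int_0^{4H}\bigg(\int_{B(x,r)}V\bigg)\frac{dr}{r^{d-1}}.
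\]
The first expression is the Newtonian potential of the bounded function $V$, up to an additive constant. Hence $\phi\in C^1(B)$ and $-\Delta\phi=V$ weakly in $B$. In the second expression we use $V\le h^{-2}$ for $r<h$ and Lemma \ref{lem:energy} for $r\ge h$. This gives
\begin{equation}\label{eq:phi}
1\le\phi\lesssim1+L\int_h^{4H}\frac{dr}r\lesssim L^2.
\end{equation}
For $u\in C_c^\infty(B)$, testing the equation $-\Delta\phi=V$ with $u^2/\phi$ yields
\[
\int_B\frac{Vu^2}\phi=\int_B\nabla\phi\cdot\nabla\Big(\frac{u^2}\phi\Big)
=\int_B|\nabla u|^2-\int_B\Big|\nabla u-\frac u\phi\nabla\phi\Big|^2\le\int_B|\nabla u|^2.
\]
The result follows from \eqref{eq:phi} and the density of $C_c^\infty(B)$ in $H^1_0(B)$.
\end{proof}

\section{BDDC preconditioner}\label{sec:bddc}

\subsection{Functional setting and the condition number estimate}

We consider the preconditioner of \cite[Section 3.1]{BDMT}. Let $\Tc$ be a partition of $\Omega$ into subdomains, and let $H\doteq\max_TH_T$, so that $H\ge h$. The \emph{coarse faces} are the sets $F=\partial T\cap\partial T'$ with $T\ne T'$ and $|F|_{d-1}>0$. Those of $T$ form the set $\Fc(T)$. Each coarse face $F$ carries a set $\Lambda_F$ of linear functionals of the face unknowns on $F$, called coarse degrees of freedom.

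Let $\Ud$ be the space of families $\ul{v}=(\ul{v}(T))_{T\in\Tc}$, with $\ul{v}(T)\in\Uc(T)$, whose face unknowns vanish on $\partial\Omega$. Such a family has two traces on each coarse face. We use three subspaces $\Ub\subset\Uc\subset\Ut$ of $\Ud$, defined by a condition on every coarse face $F$:
\begin{itemize}
\item in the bubble space $\Ub$, both traces vanish;
\item in the global hybrid space $\Uc$, the two traces are equal;
\item in the BDDC space $\Ut$, each functional in $\Lambda_F$ takes the same value on both traces.
\end{itemize}
The discretisation is given by a symmetric bilinear form $a_h(\ul{u},\ul{v})\doteq\sum_Ta_T(\ul{u}(T),\ul{v}(T))$ on $\Ud$. We set $\|\ul{v}\|_{\A_h}^2\doteq a_h(\ul{v},\ul{v})$.

\begin{assumption}[Seminorm equivalence]\label{ass:energy}
There are $c_1,c_2>0$ such that
\[
c_1|\ul{v}|_{1,h,T}^2\le a_T(\ul{v},\ul{v})\le c_2|\ul{v}|_{1,h,T}^2\qquad\forall T\in\Tc,\ \forall\ul{v}\in\Uc(T).
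\]
\end{assumption}

Suppose that each $\Lambda_F$ contains the mean value over $F$. Then $a_h$ is an inner product on $\Ut$. Indeed, an element of zero energy is constant on each subdomain, the constants agree across the coarse faces, and they vanish next to $\partial\Omega$.

Let $\A_{h,0}$, $\widehat{\A}_h$ and $\widetilde{\A}_h$ be the operators that $a_h$ induces from $\Ub$, $\Uc$ and $\Ut$ to their duals. The weighting operator $W_h:\Ut\to\Uc$ replaces the two traces on each coarse face by their average and keeps all other unknowns. The discrete harmonic extension $\Eh:\Uc\to\Uc$ is the $a_h$-orthogonal projector onto the orthogonal complement of $\Ub$. Thus $\Eh\ul{u}$ has the least energy among the elements of $\Uc$ that agree with $\ul{u}$ on the coarse faces. With $\Qh\doteq\Eh W_h$, the preconditioner is
\[
\Bh\doteq\Qh\widetilde{\A}_h^{-1}\Qh^\top+\A_{h,0}^{-1}.
\]

\begin{theorem}[Condition number estimate]\label{thm:bddc}
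Let Assumptions \ref{ass:mesh}, \ref{ass:lip} and \ref{ass:energy} hold. Suppose that, for all $T\in\Tc$ and $F\in\Fc(T)$, the pair $(T,F)$ satisfies Assumption \ref{ass:face} and $\Lambda_F$ contains the mean value over $F$. Then
\[
\kappa(\Bh\widehat{\A}_h)\le C\Big(1+\ln\frac Hh\Big)^2,
\]
where $C$ depends only on $d$, $\varrho$, $\lambda$, $C_\Gamma$ and $c_2/c_1$. In particular, $C$ does not depend on $h$, on $H$ or on the number of subdomains, and it depends on $k$ only through $c_2/c_1$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm:bddc}}

We begin with the standard reduction to a bound on $\Qh$ \cite{MDT,MS}. The operator $\Bh\widehat{\A}_h$ is self-adjoint for $a_h$. Since the range of $\Qh$ is orthogonal to $\Ub$, each $\ul{u}\in\Uc$ satisfies
\[
a_h(\Bh\widehat{\A}_h\ul{u},\ul{u})=\sup_{\ul{v}\in\Ut\setminus\{0\}}\frac{a_h(\Eh\ul{u},\Qh\ul{v})^2}{\|\ul{v}\|_{\A_h}^2}+\|\ul{u}-\Eh\ul{u}\|_{\A_h}^2.
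\]
The supremum is at least $\|\Eh\ul{u}\|_{\A_h}^2$, because $\Qh\Eh\ul{u}=\Eh\ul{u}$. It is at most $\|\Qh\|^2\|\Eh\ul{u}\|_{\A_h}^2$, where $\|\Qh\|$ is the operator norm for $\|\cdot\|_{\A_h}$. By Pythagoras' theorem, the spectrum of $\Bh\widehat{\A}_h$ lies in $[1,\max\{1,\|\Qh\|^2\}]$. It remains to show that $\|\Qh\|\lesssim L=1+\ln(H/h)$.

Let $\ul{v}\in\Ut$, $T\in\Tc$ and $F=\partial T\cap\partial T'\in\Fc(T)$. Apply Theorem \ref{thm:face} to $\ul{v}(T')$ with $S=T'$ and to $\ul{v}(T)$ with $S=T$, and subtract the two liftings. The means over $F$ are equal, so they cancel. We obtain $\ul{w}_{T,F}\in\Uc(T)$ whose trace is $\gamma\ul{v}(T')-\gamma\ul{v}(T)$ on $F$ and zero on the rest of $\partial T$, and which satisfies
\begin{equation}\label{eq:jump}
|\ul{w}_{T,F}|_{1,h,T}^2\lesssim L^2\big(|\ul{v}(T)|_{1,h,T}^2+|\ul{v}(T')|_{1,h,T'}^2\big).
\end{equation}
Define
\begin{equation}\label{eq:competitor}
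\ul{z}(T)\doteq\ul{v}(T)+\sum_{F\in\Fc(T)}\frac12\,\ul{w}_{T,F}\qquad\forall T\in\Tc.
\end{equation}
The face unknowns of $\ul{z}$ vanish on $\partial\Omega$. On each coarse face, both traces of $\ul{z}$ equal the average of the two traces of $\ul{v}$. Hence $\ul{z}$ belongs to $\Uc$ and agrees with $W_h\ul{v}$ on the coarse faces, so $\|\Qh\ul{v}\|_{\A_h}\le\|\ul{z}\|_{\A_h}$.

Each subdomain has $\lesssim1$ coarse faces, since $|F|_{d-1}\gtrsim H_T^{d-1}\gtrsim|\partial T|_{d-1}$ by Assumption \ref{ass:face} and Lemma \ref{lem:boundary}(i). Assumption \ref{ass:energy} and \eqref{eq:jump} therefore give
\[
\|\Qh\ul{v}\|_{\A_h}^2\lesssim\sum_{T\in\Tc}\bigg(|\ul{v}(T)|_{1,h,T}^2+\sum_{F\in\Fc(T)}|\ul{w}_{T,F}|_{1,h,T}^2\bigg)\lesssim L^2\|\ul{v}\|_{\A_h}^2,
\]
which completes the proof. \qed

\section{Application to discontinuous skeletal methods}\label{sec:applications}

A scheme enters Theorem \ref{thm:bddc} only through Assumption \ref{ass:energy}. For the HHO discretisation of the Poisson problem, this assumption is \cite[Lemma 2.18]{DD}. Mixed-order HHO and HDG methods are discussed, and tested numerically, in \cite[Section 4]{BDMT}. The proof also covers two extensions indicated in that paper.

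\begin{remark}[Other hybrid spaces]
No inverse inequality was applied to $v_t$ or $v_f$, and the lifting in Theorem \ref{thm:face} is constant on each cell and on each face outside $F$. The spaces $\mathbb{P}_k(t)$ and $\mathbb{P}_k(f)$ can therefore be replaced by any finite-dimensional subspaces of $H^1(t)$ and $L^2(f)$ that contain the constants. In particular, the degree can vary across the mesh. A method without cell unknowns is covered if its local energy is equivalent to the minimum of $|\cdot|_{1,h,T}^2$ over constant cell values: apply Theorem \ref{thm:face} to the minimiser, and discard the cell values of the lifting.
\end{remark}

\begin{remark}[Piecewise constant coefficients]
Suppose that Assumption \ref{ass:energy} holds for $\alpha_T^{-1}a_T$ in place of $a_T$, with numbers $\alpha_T>0$. On $F=\partial T\cap\partial T'$, let $W_h$ give the weight $\alpha_T/(\alpha_T+\alpha_{T'})$ to the trace from $T$, as is customary \cite{TW}. The factor $1/2$ in \eqref{eq:competitor} then becomes $\beta\doteq\alpha_{T'}/(\alpha_T+\alpha_{T'})$. Since $\alpha_T\beta^2\le\min\{\alpha_T,\alpha_{T'}\}$, the estimate \eqref{eq:jump} gives the bound of Theorem \ref{thm:bddc} with a constant independent of the numbers $\alpha_T$.
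\end{remark}

\end{document}
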